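# Knowledge Distillation with Context: Optimal Surrogates and Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate model that labels a training set can often read several inputs at once. We ask how much this context is worth when the target model is ridgeless regression on Gaussian inputs. We optimize over all measurable surrogates that work in batches of size $b$, and we determine the optimal risk up to a factor $1+o(1)$, with no upper bound on the dimension or the condition number. The risk depends on $b$ through one explicit scalar. This has three consequences. *(i)* Below an explicit context size, no surrogate asymptotically improves on the linear one of Ildiz et al. (2025). *(ii)* For eigenvalues $j^{-\alpha}$ with $\alpha>1$, no choice of labels improves the scaling law. *(iii)* For $1/2<\alpha<1$, surrogate labels do improve the scaling law, and context improves it further, with exponents that we compute. This is the only range of $\alpha$ in which context changes the exponent.

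## 1 Introduction

The best labels for a learner need not be the correct ones. Ildiz et al. (2025) established this for the minimum-norm interpolator by computing the best *linear* surrogate, which enlarges the leading coefficients of the ground truth and shrinks the others. For eigenvalues $j^{-\alpha}$ with $\alpha>1$, they found that it lowers the risk by only a constant factor.

Their surrogate is restricted in two ways: it is linear, and it reads one input at a time. A labeler that reads a whole batch can choose each label to offset the side effects of the other examples. This raises three questions. *(i)* Does a nonlinear surrogate do better? *(ii)* What is the lowest risk attainable when each label may depend on $b$ inputs? *(iii)* Can context change the scaling law, and how much context does that take?

**Main contributions.** Section 3 answers the first two questions. The optimal risk over all surrogates with batch size $b$ is asymptotic to

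$$F(\mu_b)=\sum_j\lambda_j\beta_j^2\,\frac{\mu_b}{\lambda_j^2+\mu_b},$$

where $\mu_b$ is given by a fixed point equation that does not involve the ground truth. For sublinear $b$, batches are also asymptotically optimal among all context patterns of that size, including sliding windows. When $b$ is moreover small compared with an effective dimension $b_\star$, the linear surrogate is already optimal.

Section 4 answers the third question. As an example, take $\lambda_j=j^{-3/4}$, $p=n^3$ and a smooth ground truth. The risk is of order $n^{-1/2}$ with true labels, $n^{-7/6}$ with the best one-input surrogate, and $n^{-3/2}$ with full context. The exponent starts to move at $b=n^{1/3}$.

### 1.1 Related work

**Distillation and scaling laws.** The closest work is Ildiz et al. (2025), whose model we adopt. D. Wu et al. (2026) show that a random feature ridge student can have a better scaling law than its fitted teacher. Moniri and Hassani (2025) study the role of regularization, and W. Wu et al. (2026) study transfer by SGD. These teachers belong to a given model class and are evaluated at one input at a time. We optimize over all labeling rules and compare with noiseless true labels.

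**Optimizing labels.** Bohdal et al. (2020) and Nguyen et al. (2021) optimize the labels of a fully visible dataset, which corresponds to $b=n$. In our model this endpoint reduces to the residual of a Gaussian sketch, whose asymptotics are known (Dereziński et al., 2020). Liu et al. (2021) synthesize labels for a gradient descent learner, and Ge et al. (2021) use batch-dependent labels in practice. We know of no earlier characterization of the optimal risk as a function of the context size.

**High-dimensional tools.** Variants of the estimates in Lemma 2 are known; see Cheng and Montanari (2024). The nonlinear part of a target function is known to act as noise in related models (Mei and Montanari, 2022), which suggests the case $b=1$ of Corollary 1. Choosing labels from partial information is a static team problem (Radner, 1962). Our lower bounds use zero-mean penalties, as in information relaxation duality (Brown et al., 2010).

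## 2 Problem setup

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The relation $x\sim y$ means $x=(1+o(1))y$, while $\lesssim$ and $\asymp$ hide constants. For a positive sequence $a=(a_j)_{j\le p}$ and a real $k\in(0,p)$, let $\tau(k;a)$ be the positive solution $x$ of

$$N_a(x):=\sum_j\frac{a_j}{a_j+x}=k.$$

The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,\Sigma)$ and form the rows of $X\in\mathbb R^{n\times p}$. After a rotation, $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_p>0)$. The ground truth is $\beta_\star=(\beta_j)$. Set

$$\tau=\tau(n;\lambda),\quad \zeta_j=\frac{\tau}{\lambda_j+\tau},\quad d_j=1-\zeta_j,\quad \Omega=\frac1n\sum_jd_j^2,\quad \rho=\frac{\Omega}{1-\Omega}.$$

All parameters may depend on $n$, and $n\to\infty$.

**Assumption 1.** For a constant $c\in(0,1]$, we have $p\ge(1+c)n$, and the spectrum is *doubling*: $\lambda_j\ge c\lambda_i$ whenever $i\le j\le 2i$.

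Spectra with bounded condition number are doubling, and so is every power law.

**Stage 1: Surrogate model.** A *context pattern* is a deterministic family $\mathcal S=(S_i)_{i\le n}$ with $i\in S_i\subseteq[n]$. Labels $y\in\mathbb R^n$ are *admissible* if each $y_i$ is a measurable function of $(x_k)_{k\in S_i}$ and of a shared random seed independent of $X$. These functions may depend on $i$, $\Sigma$ and $\beta_\star$.

A pattern has *size at most $b$* if each label reads at most $b$ inputs and each input is read by at most $b$ labels. The *batch pattern* $\mathcal B_b$ cuts $[n]$ into blocks of length $b$, the last possibly shorter, and lets each label read its own block.

**Stage 2: Target model.** The target model is $\hat\beta=X^\top(XX^\top)^{-1}y$, with risk

$$\mathcal R(y)=\mathbb E|\Sigma^{1/2}(\hat\beta-\beta_\star)|^2.$$

Let $\mathcal R^*(\mathcal S)$ be its infimum over admissible labels. Let $\mathcal R^*_b$ be the minimum of $\mathcal R^*(\mathcal S)$ over patterns of size at most $b$. Independent noise of variance $\sigma^2$, added after labeling, raises every risk by the same amount $(1+o(1))\sigma^2\rho$ (Lemma 2(c)), so we omit it.

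**Reference 1: True labels.** For $y=X\beta_\star$, Lemma 2(d) recovers the familiar formula

$$\mathcal R^{\rm true}\sim(1+\rho)\sum_j\lambda_j\zeta_j^2\beta_j^2.\tag{1}$$

**Reference 2: Linear surrogate.** Proposition 1 of Ildiz et al. (2025) uses the labels $y=X\beta^{s*}$, where

$$\beta^{s*}_j=\frac{\lambda_j(\lambda_j+\tau)}{\lambda_j^2+\rho\tau^2}\,\beta_j.\tag{2}$$

## 3 Analysis for surrogates with context

**Definition 1.** For $1\le b\le n$, let $f=b/n$ and

$$t=\frac{1-f}{\tau},\qquad \nu_j=\frac{\lambda_j}{1+t\lambda_j},\qquad \kappa=1+(1-f)\rho,\qquad m=\tau(b;\nu^2).$$

Define

$$\mu_b=f\kappa m,\qquad F(\mu)=\sum_j\lambda_j\beta_j^2\frac{\mu}{\lambda_j^2+\mu},\qquad b_\star=\frac{\sum_jd_j^2}{d_1^2}.$$

**Theorem 1.** *Let Assumption 1 hold. Suppose that $b$ divides $n$ or $b=o(n)$, and that $\max(b,b_\star)\to\infty$. Then the following hold uniformly in $\beta_\star$.*

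1. *$\mathcal R^*(\mathcal B_b)\sim F(\mu_b)$.*
2. *If $b\Omega/n\to0$ or $b=n$, then also $\mathcal R^*_b\sim F(\mu_b)$.*

The proof, in Appendix A, constructs the labels together with a matching dual certificate. The error is multiplicative, so the theorem remains informative however fast the risk decays.

At full context, $\mu_n=\tau(n;\lambda^2)$. For $\Sigma=I$, one finds $\mu_b=p/n-1$ for every $b$, so context has no value. The next corollary treats small contexts.

**Corollary 1.** *Under Assumption 1, if $b=o(\min(n,b_\star))$, then $\mu_b\sim\rho\tau^2$ and $\mathcal R(X\beta^{s*})\sim\mathcal R^*_b$. In particular, when $b_\star\to\infty$, the surrogate (2) is asymptotically optimal among all measurable functions of one input.*

The threshold has a simple interpretation. Teaching one coordinate leaks error into all the others. Interpolation already suppresses this leakage in the directions with $\lambda_j\gtrsim\tau$, and for a power law with $\alpha>1/2$ and $\tau\to0$ there are about $b_\star$ such directions. A batch of size $b$ lets the surrogate cancel the leakage in about $b$ directions. It therefore adds something only once $b$ reaches $b_\star$.

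## 4 Fundamental limits and scaling laws

**Theorem 2 (Scaling law).** *Let $\lambda_j=j^{-\alpha}$, $\lambda_j\beta_j^2=j^{-r}$ and $p=\lfloor n^\gamma\rfloor$, with $\alpha>0$, $r,\gamma>1$ and $r\ne2\alpha+1$. Put $\xi=\min\{1,\frac{r-1}{2\alpha}\}$.*

1. *Let $\alpha>1$. Then $\mathcal R^{\rm true}\asymp\mathcal R^*_b\asymp n^{-2\alpha\xi}$ for all $1\le b\le n$. Moreover, $\mathcal R^*_b\sim\mathcal R_1^*$ for $b=o(n)$, while*
$$\frac{\mathcal R_n^*}{\mathcal R_1^*}\to\left(\frac{\cos^{2\alpha}(\pi/(2\alpha))}{\alpha-1}\right)^{\xi}.$$

2. *Let $1/2<\alpha<1$ and $\gamma<1/(1-\alpha)$, and put $\omega=\frac{1-\gamma(1-\alpha)}{\alpha}\in(0,1)$. For $b=\lfloor n^\delta\rfloor$ with $\delta\in[0,1]$,*
$$\mathcal R^{\rm true}\asymp n^{-2\alpha\omega\xi},\qquad \mathcal R^*_b\asymp n^{-\xi\,(1+(2\alpha-1)\max\{\omega,\delta\})}.$$

3. *If $\alpha<1/2$, then $\mathcal R_1^*\sim\mathcal R_n^*$. If $\alpha\in\{1/2,1\}$, then $\mathcal R^*_1\lesssim(\log n)^2\,\mathcal R^*_n$.*

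The proof is in Appendix B. The first part extends the negative result of Ildiz et al. from linear surrogates to arbitrary labels, even labels chosen after seeing the whole training set. For $\alpha=2$ and $r>5$, full context divides the risk by four, and sublinear context gains nothing asymptotically.

The second part shows that this negative result fails for heavier tails. The condition on $\gamma$ says precisely that the risk with true labels tends to zero. Since $1+(2\alpha-1)\omega>2\alpha\omega$, the linear surrogate already improves the exponent. Beyond $b_\star\asymp n^\omega$, the exponent grows linearly in $\delta$. These rates are unchanged if we bound only the number of inputs that each label reads (Remark 1).

## 5 Concluding remarks

For a ridgeless target model, the value of batch context is summarized by the scalar $\mu_b$. Under a power law, context is asymptotically worthless for $\alpha<1/2$, worth a power of $n$ for $1/2<\alpha<1$, and worth a constant factor for $\alpha>1$.

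Three questions remain open. First, when $b/n$ stays inside $(0,1)$ and $\Omega$ is bounded below, we solve the batch pattern but do not know whether another pattern gains a further constant factor. Second, our patterns are fixed in advance, so contexts retrieved by similarity are not covered. Third, our surrogates know $\beta_\star$ and $\Sigma$, as (2) does. The lower bounds also apply to surrogates fitted on independent data, but we have not determined how much data is needed to attain them.

## References

- O. Bohdal, Y. Yang, T. Hospedales. Flexible dataset distillation: Learn labels instead of images. arXiv:2006.08572, 2020.
- D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.
- C. Cheng, A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
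- M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections. NeurIPS, 2020.
- Y. Ge et al. Self-distillation with batch knowledge ensembling improves ImageNet classification. arXiv:2104.13298, 2021.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- M. E. Ildiz, H. A. Gozeten, E. O. Taga, M. Mondelli, S. Oymak. High-dimensional analysis of knowledge distillation: Weak-to-strong generalization and scaling laws. ICLR, 2025. arXiv:2410.18837.
- W. Liu et al. Iterative teaching by label synthesis. arXiv:2110.14432, 2021.
- S. Mei, A. Montanari. The generalization error of random features regression. *Comm. Pure Appl. Math.*, 2022.
- B. Moniri, H. Hassani. On the mechanisms of weak-to-strong generalization: A theoretical perspective. 2025.
- T. Nguyen, Z. Chen, J. Lee. Dataset meta-learning from kernel ridge-regression. ICLR, 2021.
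- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Probability and Analysis*, 1986.
- R. Radner. Team decision problems. *Annals of Mathematical Statistics*, 1962.
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.
- W. Wu, F. Zhang, H. Zhang, C. Fang. What makes a strong model? A unified spectral analysis of knowledge transfer over high-dimensional linear regression. arXiv:2606.01292, 2026.

## A Proofs for Section 3

For a random quantity $Y$, we write $Y=\mathcal O(a)$ if, for each fixed $q$, its $L^q$ norm is at most $C_qa$ once the sample size is large. Matrices are measured in operator norm. Such bounds multiply, by Hölder's inequality. We use three standard Gaussian facts.

- **(G1)** Let $Z$ be a $k\times l$ standard Gaussian matrix. For $A\succeq0$, we have $ZAZ^\top=\mathcal O(\operatorname{tr}A+k\|A\|)$. If $l\ge(1+c)k$, then $(ZZ^\top)^{-1}=\mathcal O(1/l)$. If $l/k\to\infty$, then $\|Z\|^2/l$ and $l\|(ZZ^\top)^{-1}\|$ tend to $1$ in every $L^q$ (Davidson and Szarek, 2001; Halko et al., 2011, §10).
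- **(G2)** For a standard Gaussian vector $z$, we have $z^\top Az=\operatorname{tr}A+\mathcal O(\|A\|_F)$, with variance at most $2\|A\|_F^2$.
- **(G3)** For Sobolev functions $g$, we have $\mathbb E[zg]=\mathbb E\nabla g$ and $\|g-\mathbb Eg\|_{L^q}\le C_q\|\nabla g\|_{L^q}$ (Pisier, 1986).

We apply (G3) to entries of inverse Gram matrices. These are smooth outside an algebraic set of codimension at least two, and Lemma 2(a,b) supplies the required moments.

### A.1 Random matrix estimates

**Lemma 1.** *Under Assumption 1, with the sample size treated as a real number $n\ge1$,*

$$\lambda_{\lceil n/2\rceil}\lesssim\tau,\qquad \sum_{j\ge n/2}\lambda_j\lesssim n\tau,\qquad -\frac{d\log\tau}{d\log n}=\frac1{1-\Omega}\le\frac4{c^3}.$$

*The doubling property is preserved, up to the value of $c$, by squaring, by $\lambda\mapsto\lambda/(1+x\lambda)$ with $x\ge0$, and by deleting one eigenvalue. A deletion multiplies $\tau$ by $1+O(1/n)$ and leaves the new $\Omega$ in $[\Omega-1/n,(1+O(1/n))\Omega]$.*

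*Proof.* Let $i=\lceil n/2\rceil$. At least $(1+c)n$ eigenvalues are at least $c^2\lambda_i$, so $N_\lambda(\tau)=n$ forces $\tau\ge c^3\lambda_i$. Hence $\sum_{j\ge i}\lambda_j\le(\lambda_i+\tau)n\lesssim n\tau$. Also

$$n(1-\Omega)=\sum_jd_j\zeta_j\ge\zeta_i\sum_{j\ge i}d_j\ge c^3n/4.$$

The derivative follows by implicit differentiation, and the claims on doubling follow from its definition. After a deletion, the fixed point lies between $\tau(n+1;\lambda)$ and $\tau(n;\lambda)$, which gives the last claim. ∎

Write $X=Z\Sigma^{1/2}$, let $z_j$ be the columns of $Z$, and put

$$K=XX^\top,\quad P=I-X^\top K^{-1}X,\quad M=K^{-1}X\Sigma X^\top K^{-1},\quad |w|_*^2=\sum_j\lambda_j\zeta_j^2w_j^2.$$

The subscript $-j$ indicates that feature $j$ is deleted. Let $Q_j=z_j^\top K_{-j}^{-1}z_j$, and let $Q=z^\top K^{-1}z$ for an independent standard Gaussian $z$.

**Lemma 2.** *Under Assumption 1, the following hold uniformly in $j$ and in deterministic $\Phi,w,w'$.*

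*(a) $K^{-1}=\mathcal O(1/(n\tau))$, $M=\mathcal O(1/n)$ and $\Sigma^{1/2}P\Sigma^{1/2}=\mathcal O(\tau)$.*

*(b) The gradient of $\operatorname{tr}(\Phi K^{-1})$ in $Z$ has Frobenius norm at most $2\|\Phi\|_F\|K^{-1}\|\|M\|^{1/2}=\mathcal O(\|\Phi\|_Fn^{-3/2}/\tau)$.*

*(c) Each of $\operatorname{tr}K^{-1}$, $Q$ and $Q_j$ equals $(1+\mathcal O(n^{-1/2}))/\tau$ and has reciprocal $\mathcal O(\tau)$. Moreover, $\operatorname{tr}M=\rho(1+\mathcal O(n^{-1/2}))$.*

*(d) $\mathbb E|\Sigma^{1/2}Pw|^2\sim(1+\rho)|w|_*^2$, and*

$$K^{-1}Xw=\mathcal O\Big(\frac{|w|_*}{\sqrt n\,\tau}\Big),\qquad w^\top(P-\mathbb EP)w'=\mathcal O\Big(\frac{|w|_*|w'|_*}{\sqrt n\,\tau}\Big).$$

*(e) For $\varepsilon\ge0$, we have $(X(I+\varepsilon\Sigma)^{-1}X^\top)^{-1}=K^{-1}+\varepsilon M+\mathcal O(\varepsilon^2\tau/n)$.*

*Proof.* (a) Suppose that $\lambda_j\ge x\pi_j$, where $\pi\in[0,1]^p$ has sum at least an integer $l$. Then $\pi$ dominates a convex combination of indicators of $l$-subsets. The map $K\mapsto\|K^{-1}\|^q$ is convex and decreasing. So, with $Z_l$ an $n\times l$ standard Gaussian matrix,

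$$\mathbb E\|K^{-1}\|^q\le x^{-q}\,\mathbb E\|(Z_lZ_l^\top)^{-1}\|^q.\tag{3}$$

Take $l=\lfloor(1+c/4)n\rfloor$, $x=\tau(l;\lambda)\asymp\tau$ and $\pi_j=\lambda_j/(\lambda_j+x)$. This proves the first bound.

Split the features into the first $\lfloor n/2\rfloor$ (subscript hd) and the rest (subscript tl). Lemma 1 and (G1) give $\|X_{\rm tl}\|^2=\mathcal O(n\tau)$. Since $Z_{\rm hd}\Sigma_{\rm hd}^{1/2}w_{\rm hd}=Xw-X_{\rm tl}w_{\rm tl}$, we obtain, simultaneously for all $w$,

$$|\Sigma^{1/2}w|\le\mathcal O(1)\big(|Xw|/\sqrt n+\sqrt\tau|w|\big).$$

The choices $w=X^\top K^{-1}y$ and $w\in\ker X$ give the other two bounds.

(b) Use $dK^{-1}=-K^{-1}(dZ\,\Sigma^{1/2}X^\top+X\Sigma^{1/2}dZ^\top)K^{-1}$ and $\|\Sigma^{1/2}X^\top K^{-1}\|^2=\|M\|$.

(c) Let $\psi=\mathbb E\operatorname{tr}K^{-1}$. By (b), (G2), (G3) and eigenvalue interlacing, all three quantities equal $\psi+\mathcal O(n^{-1/2}/\tau)$. Both $K$ and $K_{-j}$ have at least $n/2$ eigenvalues no larger than $\|X_{\rm tl}\|^2$. Negative moments of $\chi^2_{\lceil n/2\rceil}$ then give the reciprocal bounds, and $\psi\asymp1/\tau$.

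The Sherman–Morrison formula gives $P_{jj}=(1+\lambda_jQ_j)^{-1}$. Therefore

$$n=\sum_j\mathbb E\frac{\lambda_jQ_j}{1+\lambda_jQ_j}=(1+O(n^{-1/2}))N_\lambda(1/\psi).$$

Lemma 1 yields $\psi\tau=1+O(n^{-1/2})$, and so

$$P_{jj}=(1+\lambda_jQ_j)^{-1}=\zeta_j(1+\mathcal O(n^{-1/2})).\tag{4}$$

By (G2) and interlacing,

$$z_j^\top K^{-2}z_j=\frac{z_j^\top K_{-j}^{-2}z_j}{(1+\lambda_jQ_j)^2}=\zeta_j^2\big(\operatorname{tr}K^{-2}+\mathcal O(n^{-3/2}\tau^{-2})\big).$$

Summing the left side with weights $\lambda_j$ gives $\operatorname{tr}K^{-1}$, and summing with weights $\lambda_j^2$ gives $\operatorname{tr}M$. We have $\sum_j\lambda_j\zeta_j^2=n\tau(1-\Omega)$ and $\sum_j\lambda_j^2\zeta_j^2=n\tau^2\Omega$. Eliminating $\operatorname{tr}K^{-2}$ proves the claim on $\operatorname{tr}M$.

(d) By sign symmetry, $\mathbb E[P\Sigma P]$ is diagonal. Also

$$(P\Sigma P)_{jj}=\lambda_j\frac{1+z_j^\top M_{-j}z_j}{(1+\lambda_jQ_j)^2},$$

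so the first claim follows from (c) and (4).

Write $w=w_1+w_2$, where $w_1$ carries the coordinates with $\lambda_j\ge\tau$. Then $|w|_*\asymp\tau|\Sigma^{-1/2}w_1|+|\Sigma^{1/2}w_2|$ and $Xw_2=\mathcal O(\sqrt n|w|_*)$. By (a),

$$|K^{-1}Xw|\le\|M\|^{1/2}|\Sigma^{-1/2}w_1|+\|K^{-1}\||Xw_2|=\mathcal O\big(|w|_*/(\sqrt n\tau)\big),$$

$$|\Sigma^{1/2}Pw|\le\|\Sigma^{1/2}P\Sigma^{1/2}\||\Sigma^{-1/2}w_1|+|\Sigma^{1/2}w_2|+\|M\|^{1/2}|Xw_2|=\mathcal O(|w|_*).$$

The gradient of $w^\top Pw'$ in $Z$ has norm at most $|K^{-1}Xw||\Sigma^{1/2}Pw'|+|K^{-1}Xw'||\Sigma^{1/2}Pw|$. Now apply (G3).

(e) The quadratic form of the left side at $y$ is the minimum of $w^\top(I+\varepsilon\Sigma)w$ subject to $Xw=y$. With $w_0=X^\top K^{-1}y$, this minimum is

$$y^\top(K^{-1}+\varepsilon M)y-\varepsilon^2w_0^\top\Sigma P(I+\varepsilon P\Sigma P)^{-1}P\Sigma w_0.$$

The subtracted term lies between $0$ and $\varepsilon^2\|\Sigma^{1/2}P\Sigma^{1/2}\|\,y^\top My$. ∎

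### A.2 Reduction to one coordinate

**Lemma 3.** *For any pattern, $\mathcal R^*(\mathcal S)=\sum_j\lambda_j\beta_j^2r_j$, where $r_j$ is the optimal risk when $\Sigma^{1/2}\beta_\star=e_j$.*

*Proof.* Let $\mathcal V$ be the $L^2$ closure of the linear space of square-integrable outputs $\Sigma^{1/2}\hat\beta$ of admissible labels. The optimal risk is the squared distance from the constant vector $\Sigma^{1/2}\beta_\star$ to $\mathcal V$.

For a diagonal sign matrix $\Gamma$, the map $g(X)\mapsto\Gamma g(X\Gamma)$ is a unitary involution that preserves $\mathcal V$. It therefore commutes with the projection onto $\mathcal V^\perp$. It multiplies $e_j$ by $\Gamma_{jj}$, so the projections of distinct $e_j$ are orthogonal. ∎

Fix $j$, and write $\lambda_\circ=\lambda_j$ and $z=z_j$. **In the rest of Appendix A, the matrices $X,Z,\Sigma,K,M$ have feature $j$ deleted.** They are thus independent of $z$, and Lemma 2 applies to them by Lemma 1.

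Given labels $y$, let $v=(K+\lambda_\circ zz^\top)^{-1}y$. The $j$th entry of the whitened output is $\theta=\lambda_\circ z^\top v$. With $\bar y=Kv=y-\theta z$, we have

$$\theta=\lambda_\circ z^\top K^{-1}\bar y,\qquad \mathcal R(y)=\mathbb E\big[(1-\theta)^2+\bar y^\top M\bar y\big].\tag{5}$$

**Lemma 4 (Certificate).** *Let $K^{-1}=D+H$, where $D$ and $H$ are functions of $X$ and $H\in L^3$. Suppose that $\mathbb E[H_{ik}\mid(x_l)_{l\in S_i}]=0$ whenever $k\in S_i$. Then $r_j\ge(1+\lambda_\circ^2W)^{-1}$, where*

$$W=\mathbb E\big[\operatorname{tr}(D^\top M^{-1}D)+(\operatorname{tr}H)^2+2\|H\|_F^2\big].$$

*Proof.* Take admissible labels of finite risk. They are a Gaussian matrix times a square-integrable vector, so each $y_iH_{ik}z_k$ is integrable. Its mean is zero. For $k\in S_i$ this follows from the hypothesis, and for $k\notin S_i$ the variable $z_k$ is independent of $(y_i,H)$.

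Thus $\mathbb E[y^\top Hz]=0$, and likewise $\mathbb E[z^\top Hz]=0$. Substituting $y=\bar y+\theta z$ and using (5), we obtain

$$1=\mathbb E\big[(1-\theta)(1+\lambda_\circ z^\top Hz)+\lambda_\circ\bar y^\top Dz\big].$$

Cauchy–Schwarz and (G2) give $1\le\mathcal R(y)(1+\lambda_\circ^2W)$. ∎

**Lemma 5 (Construction).** *Let $u$ be admissible and let $\phi,V>0$ be deterministic. Suppose that $\mathbb E[u^\top Mu]\le(1+o(1))V$ and*

$$\delta:=\frac{\lambda_\circ(z^\top K^{-1}u-\phi)}{1+\lambda_\circ Q}\quad\text{satisfies}\quad\|\delta\|_{L^4}^2=o(V).$$

*Put $\mu=V/\phi^2$ and $g=\lambda_\circ\phi/(\lambda_\circ^2\phi^2+V)$. Then the labels $g(\lambda_\circ\phi z+u)$ have risk at most $(1+o(1))\mu/(\lambda_\circ^2+\mu)$.*

*Proof.* Solving (5) gives $\theta=g(\lambda_\circ\phi+\delta)$ and $\bar y=g(u-\delta z)$. Since $z^\top Mz=\mathcal O(1)$, the triangle inequality in $L^2$ bounds the risk by

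$$(1+o(1))\big[(1-g\lambda_\circ\phi)^2+g^2V\big].$$

The bracket equals $\mu/(\lambda_\circ^2+\mu)$. ∎

Note that $|\delta|\le|z^\top K^{-1}u-\phi|/Q$, where $1/Q=\mathcal O(\tau)$.

**Lemma 6.** *If $b=o(\min(n,b_\star))$, then $\mu_b\sim\rho\tau^2$ and $\mathcal R(X\beta^{s*})\le(1+o(1))F(\rho\tau^2)$. Here the labels and all scalar parameters are those of the full problem.*

*Proof.* The equation defining $m$ gives $\sum_k\nu_k^2-b\nu_1^2\le bm\le\sum_k\nu_k^2$. Since $f\to0$, we have $\nu_k\sim\tau d_k$ uniformly. Hence $bm\sim n\Omega\tau^2$ and $\mu_b\sim(1+\rho)\Omega\tau^2=\rho\tau^2$.

Apply Lemma 5 with $u=z$, $\phi=1/\tau$ and $V=\rho$. Lemma 2(c) gives the first hypothesis. By (4), $\delta=\mathcal O(d_j/\sqrt n)$, and $d_j^2/n\le\Omega/b_\star=o(\rho)$. The resulting labels are exactly those of (2). The errors from different coordinates are orthogonal, by the sign symmetry in Lemma 3. ∎

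### A.3 Proof of Theorem 1 and Corollary 1

By Lemma 3, it suffices to prove $r_j\sim\mu_b/(\lambda_j^2+\mu_b)$ along an arbitrary sequence $j=j_n$. We may pass to subsequences.

If $b=n$, the whitened output ranges over the row space of a Gaussian design with spectrum $\lambda^2$. Then $r_j=\mathbb EP_{jj}$ for that design, and (4) proves the claim.

Otherwise $b\le n/2$, and four cases remain. In Cases 1–3, scalar parameters also refer to the spectrum with feature $j$ deleted. By Lemma 1, this changes the relevant quantity by a factor $1+o(1)$: it is $\rho\tau^2$ in Case 1, and $\mu_b$ in Cases 2 and 3.

For a set $B$ of $b$ rows with complement $\bar B$, let $E_B$ be the $n\times b$ inclusion matrix. Write $\mathbb E_B=\mathbb E[\,\cdot\mid X_B]$ and

$$R=(I+t\Sigma)^{-1},\qquad G=(K^{-1})_{BB},\qquad A_B=X_BR\Sigma RX_B^\top.$$

Here $A_B$ is a Gram matrix with $b$ samples and spectrum $\nu^2$.

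**A bound for Cases 1 and 2.** Suppose that $\Omega\ge\Omega_0>0$. At least $\Omega_0n/2$ indices then have $d_k\ge\Omega_0/2$. By doubling, $\lambda_k\gtrsim\tau$ for all $k\le\min(p,2n)$, so $(X\Sigma X^\top)^{-1}=\mathcal O(1/(n\tau^2))$. For $y=Kv$ we have $y^\top My=|\Sigma^{1/2}X^\top v|^2$, and

$$|y|\le\|Z_{\rm hd}\||\Sigma^{1/2}X^\top v|+\|X_{\rm tl}\|^2|v|\le\mathcal O(\sqrt n)\,|\Sigma^{1/2}X^\top v|.$$

Therefore

$$M^{-1}=\mathcal O(n).\tag{6}$$

#### Case 1: $\Omega\ge\Omega_0$ and $b=o(n)$

Here $b_\star\gtrsim n$, so Lemma 6 gives the upper bound.

For the lower bound, take any pattern of size at most $b$, and let $Y=K^{-1}-M/(\rho\tau)$. By Lemma 2, both $\operatorname{tr}Y$ and $\|Y\|_F$ are $\mathcal O(n^{-1/2}/\tau)$. The law of $Y$ is invariant under orthogonal conjugation. Thus its quadratic form at any fixed unit vector has the law of $z^\top Yz/|z|^2$. By (G2) and polarization, every entry of $Y$ is $\mathcal O(n^{-3/2}/\tau)$.

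Let $\Delta_{ik}=Y_{ik}\mathbf 1\{k\in S_i\}$, and take $D=M/(\rho\tau)+\Delta$ and $H=Y-\Delta$. Then $H$ vanishes on the pattern, $\operatorname{tr}H=0$, and $\|H\|_F\le\|Y\|_F$. By (6),

$$\operatorname{tr}(\Delta^\top M^{-1}\Delta)=\mathcal O\big(b/(n\tau^2)\big).$$

Hence $W\sim\mathbb E\operatorname{tr}M/(\rho\tau)^2\sim1/(\rho\tau^2)$, and Lemma 4 concludes.

#### Case 2: $\Omega\ge\Omega_0$ and $b=n/J$ with $J\ge2$ fixed

Only the batch pattern is needed here. For a batch $B$, put

$$\hat G=(X_BRX_B^\top)^{-1},\qquad\hat M=\kappa\,\hat GA_B\hat G.$$

The matrices $\hat G$ and $\hat GA_B\hat G$ are the $K^{-1}$ and $M$ of Lemma 2 for the spectrum $\nu$ with $b$ samples.

*Step 1: the block of $K^{-1}$.* Let $T=X^\top K^{-1}E_B=X_B^\top G+X_{\bar B}^\top(K^{-1})_{\bar BB}$. Integrate by parts in the rows of $\bar B$, using

$$\nabla_{x_i}(K^{-1})_{ik}=-(K^{-1})_{ii}X^\top K^{-1}e_k-(K^{-1})_{ik}X^\top K^{-1}e_i.$$

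With $\psi_{\bar B}=\operatorname{tr}(K^{-1})_{\bar B\bar B}$, this gives

$$(I+t\Sigma)\mathbb E_BT=X_B^\top\mathbb E_BG-\Sigma^{1/2}\Xi,$$

$$\Xi=\mathbb E_B\Big[\Sigma^{1/2}X^\top K^{-1}\big((\psi_{\bar B}-t)E_B+E_{\bar B}(K^{-1})_{\bar BB}\big)\Big].$$

Exchangeability, Lemma 2(b,c) and (G3) give $\psi_{\bar B}=t+\mathcal O(n^{-1/2}/\tau)$. Hence $\Xi=\mathcal O(1/(n\tau))$. Multiply on the left by $\hat GX_BR$, and use $X_BT=I$ and $\|\hat GX_BR\Sigma^{1/2}\|^2=\|\hat GA_B\hat G\|=\mathcal O(1/n)$. This proves the first bound in

$$\mathbb E_BG-\hat G=\mathcal O(n^{-3/2}/\tau),\qquad \operatorname{tr}\big(\Phi(G-\hat G)\big)=\mathcal O(n^{-1/2}/\tau).\tag{7}$$

The second holds for every $X_B$-measurable $\Phi=\mathcal O(1)$. It follows from the first by Lemma 2(b) and (G3), applied conditionally on $X_B$.

*Step 2: the block of $M$.* Let $\varepsilon=n^{-1/4}/\tau$. Apply Step 1 to the design $X(I+\varepsilon\Sigma)^{-1/2}$, and call the resulting matrices $G_\varepsilon$ and $\hat G_\varepsilon$. The reciprocal $s_\varepsilon$ of its fixed point solves

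$$\sum_k\frac{s_\varepsilon\lambda_k}{1+(s_\varepsilon+\varepsilon)\lambda_k}=n.$$

Differentiation gives $s'_\varepsilon=\Omega_\varepsilon/(1-\Omega_\varepsilon)$, which is bounded by Lemma 1. It follows that $\Omega_\varepsilon=\Omega+O(\varepsilon\tau)$, and then $s_\varepsilon=1/\tau+\rho\varepsilon+O(\varepsilon^2\tau)$.

The matrix $\hat G_\varepsilon$ is the inverse Gram matrix for the spectrum $\nu/(1+\eta\nu)$, where

$$\eta=\varepsilon+(1-f)s_\varepsilon-t=\kappa\varepsilon+O(\varepsilon^2\tau).$$

Also $\tau(b;\nu)\le\sum_k\nu_k/b\lesssim\tau$. Two applications of Lemma 2(e) now give

$$M_{BB}-\hat M=\frac{(G_\varepsilon-\hat G_\varepsilon)-(G-\hat G)}{\varepsilon}+\mathcal O(\varepsilon\tau/n).$$

With (7), this yields

$$\mathbb E_BM_{BB}-\hat M=\mathcal O(n^{-5/4}),\qquad\operatorname{tr}\big(\Phi(M_{BB}-\hat M)\big)=\mathcal O(n^{-1/4}).\tag{8}$$

*Step 3: the labels.* We have $\nu_n^2\le m\le\sum_k\nu_k^2/b$, so $m\asymp\mu_b\asymp\tau^2$. Let $L$ be block diagonal with blocks

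$$L_B=\kappa^{-1}(X_BRX_B^\top)A_B^{-1}=\mathcal O(1/\tau).$$

Then $\hat ML_B=\hat G$ and $\hat GL_B=A_B^{-1}/\kappa$. Apply (7), (8), and Lemma 2(c) for $A_B$. Since $J/(\kappa m)=1/\mu_b$, we obtain

$$\operatorname{tr}(K^{-1}L)=\frac{1+\mathcal O(n^{-1/4})}{\mu_b},\qquad \operatorname{tr}(L^\top ML)=\frac{1+\mathcal O(n^{-1/4})}{\mu_b}.\tag{9}$$

In Lemma 5, take $u=Lz$ and $\phi=V=1/\mu_b$. By (9) and (G2), $\delta=\mathcal O(n^{-1/4}/\tau)$. This proves the upper bound.

*Step 4: the certificate.* Let $\Delta$ be block diagonal with blocks $\mathbb E_B[G-M_{BB}L_B]$. By (7) and (8), $\Delta=\mathcal O(n^{-5/4}/\tau)$. Take $D=ML+\Delta$ and $H=K^{-1}-D$, so that $\mathbb E_BH_{BB}=0$.

Equations (6)–(8) and Lemma 2(a) give

$$\operatorname{tr}H=\mathcal O(n^{-1/4}/\tau),\quad\|H\|_F=\mathcal O(n^{-1/2}/\tau),\quad\operatorname{tr}(\Delta^\top M^{-1}\Delta)=\mathcal O(n^{-1/2}/\tau^2).$$

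By (9), $W\sim1/\mu_b$. Lemma 4 proves the lower bound.

#### Case 3: $\Omega\to0$ and $b\to\infty$

Here $\mu_b\sim bm/n\lesssim\Omega\tau^2$. Since $f\le1/2$,

$$N_\lambda(1/t)=\sum_k\frac{(1-f)d_k}{1-fd_k}\in[n-b,\;n-b+n\Omega].$$

So $\tau(n-b;\lambda)\sim1/t$, and the value of $\Omega$ for $n-b$ samples is at most $2\Omega$. When Lemma 2(d) is applied to $X_{\bar B}$, its factor $1+\rho$ therefore tends to $1$, and $|w|_*\sim|\Sigma^{1/2}Rw|$.

Let $K_{\bar B}=X_{\bar B}X_{\bar B}^\top$, and let $P_{\bar B}$ be the projection onto $\ker X_{\bar B}$. Multiplying by $K$ verifies that

$$K^{-1}E_BX_BP_{\bar B}X_B^\top=E_B-E_{\bar B}K_{\bar B}^{-1}X_{\bar B}X_B^\top.\tag{10}$$

In particular, $G=(X_BP_{\bar B}X_B^\top)^{-1}$ and $X^\top K^{-1}E_B=P_{\bar B}X_B^\top G$.

*Step 1: the labels.* On each of the $J=\lfloor n/b\rfloor\sim n/b$ full batches, define

$$v_B=\frac{A_B^{-1}z_B}{z_B^\top A_B^{-1}z_B},\qquad w_B=X_B^\top v_B,\qquad u_B=X_B(\mathbb EP_{\bar B})w_B.$$

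Put $u=0$ on the remaining inputs. Then $z_B^\top v_B=1$, and Lemma 2(c) gives

$$|\Sigma^{1/2}Rw_B|^2=(z_B^\top A_B^{-1}z_B)^{-1}=m(1+\mathcal O(b^{-1/2})).$$

Write $u_B=X_BP_{\bar B}w_B+\eta_B$. Each row of $X_B$ satisfies $|\Sigma^{1/2}Rx_i|^2=\mathcal O(n\Omega\tau^2)$. Applying Lemma 2(d) to each entry of $\eta_B$, conditionally on $(X_B,z_B)$, gives $\eta_B=\mathcal O(\sqrt{b\Omega m})$.

Given $X$, the vectors $u_B$ are independent and centered, since $u_B$ is odd in $z_B$. Therefore

$$\mathbb E[u^\top Mu]=\sum_B\mathbb E\big|\Sigma^{1/2}P_{\bar B}w_B+\Sigma^{1/2}X^\top K^{-1}E_B\eta_B\big|^2\sim Jm,$$

by Lemma 2(a,d). Next, (10) gives

$$z^\top K^{-1}u-J=\sum_B\big(z^\top K^{-1}E_B\eta_B-z_{\bar B}^\top K_{\bar B}^{-1}X_{\bar B}w_B\big).$$

The vector $z_{\bar B}$ is independent of $(X,z_B)$, and $|z_B|=\mathcal O(\sqrt b)$. So the two terms in each summand are $\mathcal O(b\sqrt{\Omega m}/(n\tau))$ and $\mathcal O(\sqrt{m/n}/\tau)$, respectively. With $\phi=J$, we get

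$$\|\delta\|_{L^4}^2\lesssim\Omega m+J^2m/n=o(Jm).$$

Lemma 5 with $V=Jm$ proves the upper bound, since $V/\phi^2=m/J\sim\mu_b$.

*Step 2: an inverse trace.* For any set $B$ of size $b$, we claim that

$$\Psi_B:=\operatorname{tr}\big(X_BP_{\bar B}\Sigma P_{\bar B}X_B^\top\big)^{-1}\quad\text{satisfies}\quad\|\Psi_B\|_{L^2}\le\frac{1+o(1)}{m}.\tag{11}$$

The matrix being inverted is $Z_BC^2Z_B^\top$, where $C=\Sigma^{1/2}P_{\bar B}\Sigma^{1/2}$ is independent of $Z_B$. We bound the decreasing eigenvalues $\sigma_k(C)$ from below.

Put $h=\lceil n\Omega^{1/2}\rceil$ and $\ell=\lceil n\Omega^{-1/8}\rceil$. From $\sum_kd_k^2=n\Omega$, monotonicity and Cauchy–Schwarz,

$$p\ge n/\Omega,\qquad\lambda_h\lesssim\Omega^{1/4}\tau,\qquad\sum_{k\le\ell}d_k=o(n).$$

Thus $\sum_{k>\ell}\lambda_k\ge(1-o(1))n\tau$. Using only the rows in $\bar B$, let $Z_{[k]}$ be the first $k$ columns of $Z$, and let $K_{>k}$ be the Gram matrix of the remaining features. By (3) with $x=\lambda_\ell$ and by (G1), every $L^q$ norm of $\|K_{>\ell}^{-1}\|$ is at most $(1+o(1))/(n\tau)$.

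For $k\le\ell$, the Woodbury identity shows that the leading $k\times k$ block of $C$ is $(\Sigma_{[k]}^{-1}+Z_{[k]}^\top K_{>k}^{-1}Z_{[k]})^{-1}$. Interlacing then gives

$$\frac1{\sigma_k(C)}\le\frac1{\lambda_k}+\|Z_{[k]}\|^2\|K_{>\ell}^{-1}\|\le\frac{\Lambda}{\nu_k},$$

where the ranges $k\le h$ and $h<k\le\ell$ are covered by

$$\Lambda=\max\Big\{1,\ \ t^{-1}\|Z_{[h]}\|^2\|K_{>\ell}^{-1}\|,\ \ 1+\lambda_h\|Z_{[\ell]}\|^2\|K_{>\ell}^{-1}\|\Big\}.$$

The second entry has $L^q$ norm at most $1+o(1)$, because $h=o(n)$ and $t=(n-b)/(n\tau)$. The third is $1+\mathcal O(\Omega^{1/8})$. Hence $\limsup\|\Lambda\|_{L^q}\le3^{1/q}$ for every $q$, and so $\|\Lambda\|_{L^4}\to1$.

For $\ell<k\le p-n$, we have $\sigma_k(C)\ge\lambda_{k+n}\ge\nu_{k+n}$, because $\Sigma-C$ has rank at most $n$. Let $\tilde\nu$ be $\nu$ with entries $\ell+1,\dots,\ell+n$ removed. We have shown that $\sigma_k(C)\ge\tilde\nu_k/\Lambda$ for all $k\le p-n$.

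The spectrum $\tilde\nu$ is doubling, since $c\nu_k\le\tilde\nu_k\le\nu_k$. By monotonicity, $N_{\tilde\nu^2}\ge(1-n/\ell)N_{\nu^2}$, so Lemma 1 gives $\tau(b;\tilde\nu^2)\sim m$. Rotational invariance of $Z_B$ and Lemma 2(c), applied to $\tilde\nu^2$ with $b$ samples, now prove (11).

*Step 3: the certificate.* Take any pattern of size at most $b$. For each $k$, choose a set $B=B_k$ of size $b$ that contains every label reading input $k$. Define the $k$th column of $D$ by

$$De_k=ME_B(M_{BB})^{-1}E_B^\top K^{-1}e_k.$$

It agrees with $K^{-1}e_k$ on $B$. So $H=K^{-1}-D$ vanishes on the pattern, and $\operatorname{tr}H=0$. By (10),

$$(De_k)^\top M^{-1}De_k=\big(G(M_{BB})^{-1}G\big)_{kk}=\big((X_BP_{\bar B}\Sigma P_{\bar B}X_B^\top)^{-1}\big)_{kk}.$$

Exchangeability within $B$ and (11) give

$$\mathbb E\big[(De_k)^\top M^{-1}De_k\big]\le\frac{1+o(1)}{bm},\qquad\mathbb E|De_k|^2\le\frac{\mathbb E[\|M\|\Psi_B]}{b}\lesssim\frac1{nbm}.\tag{12}$$

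Also $\mathbb E\|K^{-1}\|_F^2\lesssim1/(n\tau^2)=o(1/\mu_b)$. Summing (12) over $k$ yields $W\le(1+o(1))/\mu_b$. Lemma 4 proves the lower bound.

#### Case 4: $\Omega\to0$ and $b$ bounded

By hypothesis $b_\star\to\infty$, so Lemma 6 gives the upper bound. Choose $b'\to\infty$ with $b'=o(\min(n,b_\star))$. A pattern of size at most $b$ also has size at most $b'$, so the lower bound of Case 3 applies with $\mu_{b'}$. By Lemma 6, $\mu_{b'}\sim\rho\tau^2\sim\mu_b$.

The lower bounds in Cases 1, 3 and 4 hold uniformly over patterns, and Case 2 cannot occur when $b\Omega/n\to0$. This proves both parts of Theorem 1. Corollary 1 follows from the second part and Lemma 6. ∎

## B Proofs for Section 4

*Proof of Theorem 2.* If $\mu\to0$ and $\mu p^{2\alpha}\to\infty$, then

$$F(\mu)=\sum_{j\le p}\frac{\mu j^{2\alpha-r}}{1+\mu j^{2\alpha}}\sim C_{\alpha,r}\,\mu^\xi,\qquad C_{\alpha,r}>0.\tag{13}$$

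This follows by dominated convergence for $r>2\alpha+1$, and by a Riemann sum for $r<2\alpha+1$. By (1), $\mathcal R^{\rm true}\asymp F(\tau^2)$.

**Part 1.** Let $\alpha>1$. Riemann sums give, as in Proposition 4 of Ildiz et al. (2025),

$$\tau\sim\Big(\frac{\pi}{n\alpha\sin(\pi/\alpha)}\Big)^\alpha,\qquad\rho\to\alpha-1.$$

In particular $b_\star\asymp n$, so Corollary 1 applies to every $b=o(n)$. The same formula with exponent $2\alpha$ evaluates $\mu_n=\tau(n;\lambda^2)$. Hence

$$\frac{\mu_n}{\rho\tau^2}\to\frac1{\alpha-1}\Big(\frac{\sin(\pi/\alpha)}{2\sin(\pi/(2\alpha))}\Big)^{2\alpha}=\frac{\cos^{2\alpha}(\pi/(2\alpha))}{\alpha-1}.$$

The claims follow from Theorem 1, (13) and $\mathcal R_n^*\le\mathcal R_b^*\le\mathcal R_1^*$.

**Part 2.** For any $\alpha<1$ and $x\asymp\operatorname{tr}\Sigma/n$, we have $\lambda_n=o(x)$ and $\sum_{j\le n}\lambda_j=o(\operatorname{tr}\Sigma)$. Thus $N_\lambda(x)\sim\operatorname{tr}\Sigma/x$, and

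$$\tau\sim\operatorname{tr}\Sigma/n\asymp p^{1-\alpha}/n.\tag{14}$$

Moreover, $\Omega\le\varepsilon+d_{\lceil\varepsilon n\rceil}=\varepsilon+o(1)$ for each fixed $\varepsilon>0$, so $\Omega\to0$.

Now let $1/2<\alpha<1$. By (14), $\tau\asymp n^{-\alpha\omega}$ and $b_\star\asymp n^\omega$. For $b\le n/2$ we have $\nu_j\asymp\max(j,b_\star)^{-\alpha}$, so

$$N_{\nu^2}(x)\asymp\min\big\{x^{-1/(2\alpha)},\ b_\star^{1-2\alpha}/x\big\}\qquad\text{for }x\ge p^{-2\alpha}.$$

Solving $N_{\nu^2}(m)=b$ gives

$$\mu_b\asymp\frac{\max(b,b_\star)^{1-2\alpha}}{n}.\tag{15}$$

This also holds for $b=n$, where $\mu_n\asymp n^{-2\alpha}$. Theorem 1 and (13) give the stated rates.

**Part 3.** We use $F(\mu')\le\max(1,\mu'/\mu)F(\mu)$.

For $\alpha\le1/2$, the bound $d_j/d_1\ge\lambda_j$ gives $b_\star\ge\operatorname{tr}\Sigma^2\to\infty$. So Corollary 1 applies with $b=1$. Since $\tau d_j\le\lambda_j$,

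$$\rho\tau^2\le\frac{\operatorname{tr}\Sigma^2}{n(1-\Omega)}.$$

If $\alpha<1/2$, then $\Omega\to0$, and (14) applied to $\lambda^2$ gives $\mu_n\sim\operatorname{tr}\Sigma^2/n$. Hence $\mathcal R_1^*\le(1+o(1))\mathcal R_n^*$.

If $\alpha=1/2$, then $\rho\tau^2\lesssim(\log n)/n$. If $\alpha=1$, then $\tau\le\operatorname{tr}\Sigma/n\lesssim(\log n)/n$, so $b_\star\to\infty$ and $\rho\tau^2\lesssim(\log n)^2/n^2$. In both cases $\mu_n\ge\lambda_{2n}^2$, which proves the logarithmic bound. ∎

**Remark 1.** In Part 2, suppose only that $|S_i|\le b$ for all $i$. If input $k$ is read by $b_k$ labels, then $\sum_kb_k\le nb$. In Step 3 of Case 3, take $B_k$ of size $\lceil b_k+b_\star\rceil$, or take $B_k=[n]$ if this size exceeds $n/2$. For $B_k=[n]$, the bound (11) is Lemma 2(c) for the spectrum $\lambda^2$. By (12), (15) and concavity,

$$W\lesssim\sum_k(b_k+b_\star)^{2\alpha-1}\le n(b+b_\star)^{2\alpha-1}\asymp1/\mu_b.$$

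The rates of Part 2 therefore remain optimal in this larger class of patterns.
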